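# LEARNING RIDGE FUNCTIONS IN TWO ROUNDS WITH THE OPTIMAL NUMBER OF SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many point values are needed to approximate a ridge function $f(x)=g(a^Tx)$ uniformly on a Euclidean ball when they are requested in two rounds. The direction is any unit vector in $\mathbb R^d$, the profile lies in the unit ball of $C^s$ for an integer $s\ge2$, and the mean of $\|\nabla f\|^2$ over the unit sphere is at least $\alpha$. For large $d$, small error $\delta$, radius between $1$ and $5/4$, and $e^{1-\sqrt d}d^{1-s}\le\alpha\le1/100$, we prove upper and lower bounds for randomized algorithms that match up to constants depending on $s$. For example, for $s=2$ on the unit ball and fixed $\delta$, the order is $d$ if $\alpha\ge1/d$, and $\alpha^{-1}\log^{-2}(e/(\alpha d))$ otherwise. Earlier two-round guarantees require $d/\alpha$ values or more. We also show that a slightly larger first round can be fixed once for the whole class. For polynomially small $\alpha$, the resulting algorithm is within a factor $O(\log\log d)$ of the best deterministic algorithm with any number of rounds.

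***Index Terms***— Ridge functions, sampling complexity, limited adaptivity, lower bounds

## 1. INTRODUCTION

Smoothness alone does not allow a function of many variables to be recovered from polynomially many values. A basic structural model that can allow it is the ridge function

$$f(x)=g(a^Tx),\qquad \|a\|=1, \tag{1}$$

in which both the direction $a$ and the profile $g$ are unknown.

The standard learning schemes for (1) work in two rounds. They evaluate $f$ on a batch of points chosen in advance and estimate $a$. They then evaluate $f$ along the estimated direction. Their cost depends on a lower bound $\alpha$ for the mean of $\|\nabla f\|^2$ over the unit sphere. We find the smallest possible cost of two rounds.

**Previous work:** Cohen et al. [1] recovered ridge functions with a nonnegative direction. Fornasier, Schnass and Vybíral [2] introduced $\alpha$ and treated compressible directions. Tyagi and Cevher [3] removed compressibility by means of low rank matrix recovery. Their main theorem uses $O(\alpha^{-2}(d+\alpha^{-2}))$ first-round values for $C^2$ profiles, which is $O(d^4)$ when $\alpha\asymp1/d$. Their later analysis [4] gives $O(\alpha^{-1}(d+\alpha^{-1}))$ and raises the question of lower bounds. The best general two-round bound we know is $O(d/\alpha)$, obtained by Fornasier, Vybíral and Daubechies [5] from full finite-difference gradients. All these schemes can fail on a given $f$.

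When $|g'(0)|$ is bounded below, $d+1$ values suffice to estimate the direction [6, 7]. Without a condition of this type, finite smoothness leads to the curse of dimensionality [6]. Analytic profiles are treated adaptively in [8].

**Our contribution:** Let the domain be the ball of radius $R\in[1,5/4]$, let $g$ lie in the unit ball of $C^s$ for an integer $s\ge2$, and put

$$\beta=\min\{1,\alpha d^{s-1}\},\qquad L=\log(e/\beta),\qquad \kappa=L^{1/2}\big(\beta L^{s-1/2}\big)^{-1/R^2}. \tag{2}$$

Assume that $d$ is large, $L\le\sqrt d$, $\alpha\le1/100$, and the target error $\delta$ is at most a constant depending on $s$. Theorems 1 and 2 give the following.

* The randomized two-round sampling complexity has exact order
$$\frac{d\kappa}{1+L\delta^{1/s}}+\delta^{-1/s}.$$
* There is a deterministic two-round algorithm with $O(d\kappa\log(1+L)+\delta^{-1/s})$ values. Every deterministic algorithm, however adaptive, needs $\Omega(d\kappa+\delta^{-1/s})$.

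For $s=2$ and $R=1$, we have $d\kappa=d$ if $\alpha\ge1/d$, and $d\kappa=1/(\alpha L)$ otherwise. In particular, the $O(d^4)$ case of [3] costs $\Theta(d)$ for fixed $\delta$, with no probability of failure.

Two observations drive the upper bounds. First, smoothness forces $g'$ to be large on a slab that a random point hits with probability $\gtrsim1/\kappa$, which can be much larger than $\alpha$. Second, two directional derivatives at the same point give a linear equation for $a$ in which the unknown value of $g'$ cancels. So each base point needs only three evaluations.

Several tools have precedents. The cancellation is the cross-relation device of blind identification [9], and two measurements per vector are used for covariance estimation in [10]. Lemma 2 is a small-ball argument [11]. Our coarse estimator is a form of the trimmed principal component analysis in [12]. Hiding a profile in an unsampled cap appears in [2, 6]. Lemma 6 adapts the walk of Lovett and Meka [13], and Jones and McPartlon [14] earlier used discrepancy methods for lower bounds on coverings by large caps.

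**Organization:** Section 2 describes the model and the measurements. Section 3 finds the slab, estimates $a$, approximates $f$, and proves the lower bounds. Section 4 concludes.

## 2. PROBLEM SETUP AND ASSUMPTIONS

Fix an integer $s\ge2$ and write $r=s-1$. Let $R=1+\bar\epsilon$ with $0\le\bar\epsilon\le1/4$. The class $\mathcal F$ consists of the functions (1) on the closed ball of radius $R$ in $\mathbb R^d$ such that $g\in C^s[-R,R]$ and

$$\max_{0\le k\le s}\|g^{(k)}\|_\infty\le1,\qquad \int_{S^{d-1}}g'(a^Tx)^2\,d\mu(x)\ge\alpha. \tag{3}$$

Here $\mu$ is the uniform probability measure and $0<\alpha\le1$. For $s=2$ this is the model of [3], with the smoothness constant scaled to one.

A *two-round algorithm* chooses a batch of points in the ball, sees their values, chooses a second batch, sees those values, and outputs a function. Its cost is the maximum total number of points.

Throughout we assume

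$$d\ge d_0(s),\qquad L\le\sqrt d.$$

We take $0<\delta\le1$ and put $h=\delta^{1/s}$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $s$. Within a proof they do not depend on constants that remain to be chosen. Norms are Euclidean or operator norms, and $\theta(a,b)$ is the angle between the lines spanned by $a$ and $b$.

Let $\Lambda(t)=t^{-2r-1}e^{-t^2/2}$, and define $u\ge1$ by $\Lambda(u)=e^{-1/2}\beta$. Taking logarithms and substituting in (2) gives

$$cL\le u^2\le2L,\qquad \kappa\asymp u\,e^{u^2/(2R^2)}\gtrsim L. \tag{4}$$

We use three standard facts.

**(F1)** If $x\sim\mu$, then $\sqrt d\,a^Tx$ has density $p(\tau)=c_d(1-\tau^2/d)_+^{(d-3)/2}$ with $c_d\asymp1$. Hence $p(\tau)\le Ce^{-\tau^2/2}$ for all $\tau$, and $p(\tau)\ge ce^{-\tau^2/2}$ for $|\tau|\le2d^{1/4}$.

**(F2)** Let $k\ge d$, and let $M$ have at most $k$ independent rows. Suppose that all rows are uniform on $\{\pm1\}^d$, or that each is uniform on a centered sphere of radius at most $2\sqrt d$ in a common hyperplane. Then $\|M\|\le C\sqrt k$ with probability at least $1-2e^{-k}$. This is [15, Theorem 4.6.1], after rescaling the rows.

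**(F3)** Let $G\in C^s[-2R,2R]$ with $|G^{(s)}|\le1$. Suppose its values at $O(1/h)$ equispaced points of $[-R,R]$ are known to within $\delta$. Piecewise Lagrange interpolation of degree $s-1$, with the end pieces continued outward, gives $P$ with $|P-G|\le C\delta$ on $[-R-h,R+h]$.

We now describe the first round. For $j=1,\dots,m$, draw independently a point $\xi_j$ uniform on the sphere of radius $R(1-1/d)$ and two vectors $\phi_j,\psi_j$ uniform on $\{\pm1\}^d$. Set

$$\epsilon=c_1\,\delta\,d^{-3/2}\sqrt{\alpha/\kappa},$$

where $c_1$ is a small constant, chosen last. Using $3m$ evaluations, all inside the domain, form

$$y_j=\frac{f(\xi_j+\epsilon\phi_j)-f(\xi_j)}{\epsilon},\qquad z_j=\frac{f(\xi_j+\epsilon\psi_j)-f(\xi_j)}{\epsilon}.$$

In all upper bounds, every evaluation may carry an arbitrary error of size at most $\epsilon^2$.

Let $V,\Phi,\Psi$ be the matrices with rows $z_j\phi_j-y_j\psi_j$, $\phi_j$ and $\psi_j$, respectively. Our first estimator $a_1$ is a unit vector minimizing $\|Vx\|$. Write $\gamma_j=g'(a^T\xi_j)$ and

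$$D_j(a,b)=(a^T\psi_j)(b^T\phi_j)-(a^T\phi_j)(b^T\psi_j),\qquad \sigma^2=\min_{b\perp a,\ \|b\|=1}\sum_{j=1}^m\gamma_j^2D_j(a,b)^2.$$

**Proposition 1.** *We have $|y_j-\gamma_ja^T\phi_j|\le\epsilon d$ for every $j$, and*

$$\sigma\sin\theta(a,a_1)\le2\epsilon d\,(\|\Phi\|+\|\Psi\|).$$

*Proof.* Taylor's formula bounds the error in $y_j$ by $\epsilon d/2+2\epsilon\le\epsilon d$. The same holds for $z_j$.

Let $V_0$ have rows $\gamma_j\big((a^T\psi_j)\phi_j-(a^T\phi_j)\psi_j\big)$. Then $V_0a=0$, $(V_0b)_j=\gamma_jD_j(a,b)$, and $\|V-V_0\|\le\epsilon d(\|\Phi\|+\|\Psi\|)$. Therefore

$$\sigma\sin\theta(a,a_1)\le\|V_0a_1\|\le\|Va\|+\|V-V_0\|\le2\|V-V_0\|.\qquad\square$$

## 3. THE ANALYSIS

Proposition 1 is useful once $\gamma_j$ is away from zero at sufficiently many base points. Section 3.1 shows where such points lie. Section 3.2 turns this into estimates of $a$, and Section 3.3 into estimates of $f$. Section 3.4 proves optimality.

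### 3.1. A slab on which the gradient is large

We construct a family of intervals that does not depend on $f$. Let $A\ge8$ be an integer, fixed in Lemma 1, and put $U^2=\lceil u^2\rceil+A$. For large $d$ we have $U^2\le3\sqrt d$.

Divide $[-U,U]$ into $2U^2$ *cells* of length $1/U$. The *depth* of a cell $Q$ is $x_Q=\frac12(U^2-\max_Q\tau^2)$. If $Q$ is the $i$-th cell from the nearer endpoint, counting from zero, then $x_Q=i-i^2/(2U^2)\ge i/2$. Consequently

$$U^2-2x_Q-2\le\tau^2\le U^2-2x_Q\quad(\tau\in Q),\qquad \sum_Qe^{-x_Q/5}\le C. \tag{5}$$

Divide each $Q$ into $2r\lceil e^{3x_Q/5}\rceil$ equal closed *test intervals*. Their length is $\ell_Q\asymp U^{-1}e^{-3x_Q/5}$. We write $I^\circ$ for the middle third of a test interval $I$.

**Lemma 1.** *There are constants $A$ and $c_0$ such that the following holds with $\eta=c_0\sqrt\alpha$. For every $f\in\mathcal F$, some test interval $I$ satisfies*

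$$|g'(\tau/\sqrt d)|\ge\eta\quad\text{for all }\tau\in I. \tag{6}$$

*Moreover, for every unit vector $a$ and every test interval $I$ in a cell $Q$,*

$$\mathbb P\big(\sqrt d\,a^T\xi_j\in I^\circ\big)\ge c\,\kappa^{-1}e^{x_Q/25}. \tag{7}$$

*Proof.* Put $H(\tau)=g'(\tau/\sqrt d)$, so that $|H^{(r)}|\le d^{-r/2}$. Suppose that every test interval contains a point where $|H|<\eta$.

Group the test intervals of each cell into blocks of $2r$ consecutive intervals. Every block then contains $r$ points, pairwise at least $\ell_Q$ apart, where $|H|<\eta$. If $\tau$ is within $\lambda\ell_Q$ of all these points, Lagrange interpolation with remainder gives

$$|H(\tau)|\le r\eta\lambda^{r-1}+d^{-r/2}(\lambda\ell_Q)^r. \tag{8}$$

Inside the block take $\lambda=2r$. By (F1) and (5), $\int_Qp\le CU^{-1}e^{x_Q-U^2/2}$. Hence

$$\int_QH^2p\le C\eta^2\int_Qp+Cd^{-r}\Lambda(U)\,e^{-(6r/5-1)x_Q}.$$

Since $r\ge1$, the sum over all cells is at most $C\eta^2+Cd^{-r}\Lambda(U)$.

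For $|\tau|=U+w/U\le\sqrt d$ with $w\ge0$, apply (8) to the nearer end cell, which is a single block, with $\lambda=2r(1+w)$. This gives

$$|H(\tau)|\le C(1+w)^r(\eta+d^{-r/2}U^{-r}).$$

As $p(\tau)\le Ce^{-U^2/2-w}$, these tails also contribute at most $C\eta^2+Cd^{-r}\Lambda(U)$.

Now $\Lambda(U)\le e^{-A/2}\Lambda(u)\le e^{-A/2}\alpha d^r$. So (3) implies $\alpha\le C(c_0^2+e^{-A/2})\alpha$, which is false for small $c_0$ and large $A$. This proves (6).

By (F1), the density of $\sqrt d\,a^T\xi_j$ on $[-U,U]$ is at least $ce^{-\tau^2/(2R^2)}$. By (4) and (5), the probability in (7) is therefore at least

$$c\,U^{-1}e^{-U^2/(2R^2)}\,e^{(R^{-2}-3/5)x_Q}\ge c\,\kappa^{-1}e^{x_Q/25},$$

where we used $R^{-2}\ge16/25$. $\square$

### 3.2. Approximation of $a$

We first show that $O(d)$ pairs of sign vectors give well-conditioned equations, even if a small fraction of them is lost.

**Lemma 2.** *There is a constant $K_0\ge1$ with the following property. For $k\ge K_0d$ independent pairs $(\phi_j,\psi_j)$, with probability at least $1-Ce^{-ck}$, we have*

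$$\sum_{j\in S}D_j(a,b)^2\ge ck$$

*simultaneously for all orthonormal $a,b$ and all index sets $S$ that omit at most $k/600$ indices.*

*Proof.* Fix orthonormal $a,b$. Then $\mathbb ED_j^2=2$. Since $\mathbb E(a^T\phi_j)^4\le3$, Minkowski's inequality gives $\mathbb ED_j^4\le144$. By the Paley–Zygmund inequality, $\mathbb P(|D_j|\ge1)\ge1/144$. Hoeffding's inequality now shows that

$$F(a,b):=\sum_{j=1}^k\min\{1,|D_j(a,b)|\}\ge k/200$$

except with probability $e^{-ck}$.

By (F2), the two $k\times d$ sign matrices have norm at most $C\sqrt k$ except with probability $4e^{-k}$. In that case, Cauchy–Schwarz gives

$$|F(a,b)-F(a',b')|\le Ck(\|a-a'\|+\|b-b'\|).$$

Take a union bound over a net of the orthonormal pairs with small constant mesh. The net has $e^{Cd}$ elements, so for large $K_0$ we obtain $F\ge k/300$ everywhere.

Removing $k/600$ terms leaves a sum of at least $k/600$. Cauchy–Schwarz completes the proof. $\square$

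We enlarge $K_0$ so that the failure probability is at most $Ce^{-d}$. The next lemma provides one design for the whole class.

**Lemma 3.** *Let $m=\lceil Kd\kappa\log(1+L)\rceil$ with a large constant $K$. With probability at least $1-Ce^{-d}$, the first-round points are such that $\sin\theta(a,a_1)\le\delta$ for all $f\in\mathcal F$ and all admissible evaluation errors.*

*Proof.* Fix a test interval $I$ of length $\ell$ in a cell of depth $x$. Take a $c_2\ell$-net $\mathcal N_I$ of $S^{d-1}$, where $c_2$ is a small constant. We can arrange that

$$\log|\mathcal N_I|\le Cd(1+x)\log(1+L).$$

For $a_0\in\mathcal N_I$ write $\sqrt d\,\xi_j=\tau_ja_0+w_j$ with $w_j\perp a_0$. Let $S_0=\{j:\tau_j\in I^\circ\}$ and $k=|S_0|$. By (7) and Chernoff's bound,

$$k\ge\bar k:=c\,m\kappa^{-1}e^{x/25}$$

except with probability $e^{-c\bar k}$. For large $K$ we have $\bar k\ge K_0d$.

Condition on all the $\tau_j$. The $w_j$ are then independent and uniform on spheres in $a_0^\perp$, and the sign vectors keep their law. Except with probability $Ce^{-c\bar k}$, the matrix with rows $(w_j)_{j\in S_0}$ has norm at most $C\sqrt k$, and Lemma 2 holds for the indices in $S_0$.

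A cell of depth $x$ has at most $Ce^x$ test intervals, and $\bar k\ge cKd\,e^{x/25}\log(1+L)$. For large $K$, the union of the failure events over these intervals and their nets has probability at most $Ce^{-d-x}$. By (5), the total over all cells is at most $Ce^{-d}$. By (F2), we may also assume $\|\Phi\|+\|\Psi\|\le C\sqrt m$.

Now let $f\in\mathcal F$ be arbitrary. Choose $I$ satisfying (6) and $a_0\in\mathcal N_I$ with $\|a-a_0\|\le c_2\ell$. For $j\in S_0$,

$$\sqrt d\,a^T\xi_j-\tau_j=(a^Ta_0-1)\tau_j+(a-a_0)^Tw_j.$$

The first term has modulus at most $c_2^2\ell^2U/2\le\ell/6$. The squares of the second terms sum to at most $Cc_2^2\ell^2k$. For small $c_2$, at most $k/600$ of the second terms exceed $\ell/6$ in modulus.

For all remaining $j\in S_0$ we have $\sqrt d\,a^T\xi_j\in I$, and hence $|\gamma_j|\ge\eta$. Lemma 2 gives $\sigma^2\ge c\eta^2k\ge c\alpha m/\kappa$. By Proposition 1,

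$$\sin\theta(a,a_1)\le C\epsilon d\sqrt{\kappa/\alpha}\le\delta.\qquad\square$$

A randomized algorithm can use fewer base points, because the first round only has to locate $a$ to within an angle of about $\sqrt h$. For this we add a second estimator. Let

$$J=\{j:|y_j|\ge\eta/4\},$$

let $X$ have rows $(\sqrt d\,\xi_j)_{j\in J}$, and let $a_2$ be a unit vector maximizing $\|Xx\|$.

**Lemma 4.** *Let $m=\lceil Kd\kappa/(1+Lh)\rceil$ with a large constant $K$. For each $f\in\mathcal F$, with probability at least $1-Ce^{-d/L}$, the set $J$ is nonempty, $|\gamma_j|\ge\eta/(8\sqrt d)$ for all $j\in J$, and*

$$\min_{i=1,2}\sin^2\theta(a,a_i)\le h/100.$$

*Proof.* By (4), $d\le m\le2Kd\kappa$. Write $\sqrt d\,\xi_j=\tau_ja+w_j$ with $w_j\perp a$. Let $I$ satisfy (6), and let $x$ be the depth of its cell. Define

$$S=\{j:\tau_j\in I,\ |a^T\phi_j|\ge1/2\},\qquad J_+=\{j:|\gamma_j|\ge\eta/(8\sqrt d)\}.$$

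For small $c_1$ we have $\epsilon d\le\eta/8$. Since $|a^T\phi_j|\le\sqrt d$, Proposition 1 gives $S\subseteq J\subseteq J_+$.

By Paley–Zygmund, $\mathbb P(|a^T\phi_j|\ge1/2)\ge3/16$. So (7) and Chernoff's bound give

$$|S|\ge\frac{cKd\,e^{x/25}}{1+Lh} \tag{9}$$

except with probability $e^{-d/L}$. In particular, $J$ is nonempty.

The set $J_+$ is determined by the $\tau_j$. Thus Lemma 2 and (F2) can be applied to its indices conditionally on the $\tau_j$. The additional failure probabilities below total at most $Ce^{-d}$.

*Case 1: $|J_+|\ge K_0d$.* Lemma 2 gives $\sigma\ge c\eta$, and (F2) gives $\|\Phi\|+\|\Psi\|\le C\sqrt m$. By Proposition 1,

$$\sin\theta(a,a_1)\le C\epsilon d\sqrt{m/\alpha}\le C\sqrt K\,c_1\delta\le\delta/10.$$

This suffices because $\delta^2\le h$.

*Case 2: $|J_+|<K_0d$.* If $Lh\le1$ or $x\ge U^2/4$, then $e^{x/25}\ge c(1+Lh)$. For large $K$, (9) would then give $|S|\ge K_0d$, a contradiction. Hence $Lh>1$ and $x<U^2/4$.

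By (5), $\tau_j^2\ge U^2/4\ge cL$ for $j\in S$. Together with (9), this yields

$$\|Xa\|^2\ge cKd/h.$$

The matrix $W=X-(Xa)a^T$ is a submatrix of the matrix with rows $(w_j)_{j\in J_+}$. So $\|W\|\le C\sqrt d$ by (F2).

Project the identity $X^TXa_2=\|X\|^2a_2$ onto $a^\perp$. We obtain $\|X\|^2\sin\theta(a,a_2)=\|W^TXa_2\|\le\|W\|\|X\|$. Therefore

$$\sin^2\theta(a,a_2)\le\frac{\|W\|^2}{\|Xa\|^2}\le\frac{Ch}{K}\le\frac h{100}.\qquad\square$$

### 3.3. Approximation of $f$

**Theorem 1 (Main approximation theorem).** *Let $s\ge2$ be an integer, $1\le R\le5/4$, $d\ge d_0(s)$, $L\le\sqrt d$ and $0<\delta\le1$. Allow evaluation errors of size at most $\epsilon^2$.*

*(i) There is a randomized two-round algorithm of cost at most*

$$C\Big(\frac{d\kappa}{1+L\delta^{1/s}}+\delta^{-1/s}\Big)$$

*such that, for each $f\in\mathcal F$, its output satisfies $\|f-\hat f\|_\infty\le C\delta$ with probability at least $1-Ce^{-d/L}$.*

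*(ii) There is a deterministic two-round algorithm of cost at most*

$$C\big(d\kappa\log(1+L)+\delta^{-1/s}\big)$$

*whose output satisfies $\|f-\hat f\|_\infty\le C\delta$ for every $f\in\mathcal F$.*

Replacing $\delta$ by $\delta/C$ gives error at most $\delta$ and changes the costs only by constant factors.

*Proof.* Extend $g$ to $[-2R,2R]$ by its Taylor polynomials of degree $s$ at $\pm R$. The extension has $|g^{(s)}|\le1$ and $|g'|\le C$.

(i) Run the first round of Lemma 4. If $J$ is empty, output zero. Otherwise pick $j\in J$. In the second round, query the $d$ points $\xi_j+\epsilon e_i$, and the grid of (F3) on each of the lines $\mathbb Ra_1$ and $\mathbb Ra_2$. The total cost is at most $3m+d+C/h$, and $m\ge d$.

Assume the conclusions of Lemma 4. The vector $q$ of coordinate difference quotients at $\xi_j$ satisfies $\|q-\gamma_ja\|\le3\epsilon\sqrt d$. Put $\hat a=q/\|q\|$. After replacing $(a,g)$ by $(-a,g(-\,\cdot))$ if necessary,

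$$\|\hat a-a\|\le\frac{6\epsilon\sqrt d}{|\gamma_j|}\le\frac{48\epsilon d}{\eta}\le\frac{\delta}{100}.$$

Choose $b\in\{\pm a_1,\pm a_2\}$ maximizing $\hat\lambda=\hat a^Tb$, and put $\lambda=a^Tb$. Then $\hat\lambda\ge1-h/50$ and $|\lambda-\hat\lambda|\le\delta/100$.

The values on $\mathbb Rb$ are samples of $G(t)=g(\lambda t)$. Let $P$ be the interpolant from (F3), and output

$$\hat f(x)=P(\hat a^Tx/\hat\lambda).$$

For $\|x\|\le R$, the argument of $P$ has modulus at most $R+h$. Hence

$$|\hat f(x)-f(x)|\le C\delta+\big|g(\lambda\hat a^Tx/\hat\lambda)-g(a^Tx)\big|\le C\delta.$$

(ii) Fix first-round points for which Lemma 3 holds. In the second round, sample $G(t)=f(ta_1)$ on the grid of (F3), and output $P(a_1^Tx)$. As in [2, 3],

$$|f(x)-G(a_1^Tx)|\le\big|x^T(a-(a^Ta_1)a_1)\big|\le R\sin\theta(a,a_1)\le R\delta.$$

Adding the interpolation error proves the claim. $\square$

**Remark 1.** Reconstruction needs at most two singular value decompositions and univariate interpolation. The design in (ii) is not explicit, but a random draw provides one with probability at least $1-Ce^{-d}$. We have not optimized the step size or the noise tolerance.

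### 3.4. Lower bounds

From now on, evaluations are exact and $\alpha\le1/100$. We first construct a member of the class that vanishes outside a cap. Let $A'$ be a large constant. We distinguish the *tail case* $u^2\ge A'+7$ from the *bounded case* $u^2<A'+7$, in which $\kappa\asymp1$. In the tail case, put

$$U_-=\sqrt{u^2-A'},\qquad v=U_-/R.$$

Then $2\le v\le Cd^{1/4}$, and $ve^{v^2/2}\asymp\kappa$ once $A'$ is fixed.

**Lemma 5.** *There is $g_0\in C^s(\mathbb R)$ with $g_0(1)\ge c$ and the following properties. Whenever $|\lambda-1|\le10/\sqrt d$, the profile $t\mapsto g_0(\lambda t)$ has all derivatives of orders $0,\dots,s$ bounded by $1/2$ on $[-R,R]$. It satisfies the integral condition in (3) even with the integral restricted to $a^Tx\le1/2$. In the tail case, $g_0(t)=0$ for $t\le Rv/\sqrt d$. In the bounded case, $g_0(t)=t/4$.*

*Proof.* In the bounded case, the restricted integral is at least $\lambda^2/32\ge1/100$, and the other claims are immediate.

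In the tail case, put $t_0=U_-/\sqrt d$ and $\ell=1/(U_-\sqrt d)$. Let $g_0$ vanish for $t\le t_0$ and satisfy

$$g_0^{(s)}(t)=c\min\{1,(t-t_0)_+/\ell\}.$$

A small $c$ ensures the derivative bounds. Integration gives $g_0'(t)\ge c(t-t_0-\ell)_+^r$, and so $g_0(1)\ge c$.

Consider the $\tau$ with $U_-+2/U_-\le\lambda\tau\le U_-+3/U_-$. For these, $g_0'(\lambda\tau/\sqrt d)\ge c\ell^r$. Since $U_-^2\le2\sqrt d$, they also satisfy $\tau^2\le U_-^2+C$ and $\tau\le2d^{1/4}\le\sqrt d/2$. By (F1), the restricted integral is at least

$$cd^{-r}\Lambda(U_-)\ge ce^{A'/2}d^{-r}\Lambda(u)\ge ce^{A'/2}\alpha.$$

The last step uses $u>1$, which means $\beta=\alpha d^r$. Now choose $A'$ large. $\square$

The next lemma shows that a small set of points must miss some cap.

**Lemma 6.** *Let $v\ge1$ and $n\le dve^{v^2/2}/19$. For any $x_1,\dots,x_n$ in the unit ball, there is a unit vector $a$ with $a^Tx_j\le v/\sqrt d$ for all $j$.*

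*Proof.* Let $B_t$ be standard Brownian motion in $\mathbb R^d$. Set $Y_0=0$ and $dY_t=\Pi_t\,dB_t$, where $\Pi_t$ projects onto the orthogonal complement of those $x_j$ for which $x_j^TY$ has already reached $v$. This defines $Y$ in at most $n+1$ stages, and $x_j^TY_t\le v$ at all times.

Each $x_j^TY_t$ is a continuous martingale with quadratic variation at most $t$. By time change and the reflection principle, it has reached $v$ by time $t$ with probability at most $(\sqrt t/v)e^{-v^2/(2t)}$.

Take $T=1+v^{-2}\le2$. Then

$$\int_0^Te^{-v^2/(2t)}dt\le\frac{2T^2}{v^2}e^{-v^2/(2T)}\le\frac{8e^{1/2}}{v^2}e^{-v^2/2}.$$

It follows that

$$\mathbb E\|Y_T\|^2=\mathbb E\int_0^T\operatorname{tr}\Pi_t\,dt\ge d+\frac d{v^2}-\frac{19n}{v^3}e^{-v^2/2}\ge d.$$

So some realization has $\|Y_T\|\ge\sqrt d$, and we take $a=Y_T/\|Y_T\|$. $\square$

**Theorem 2.** *Let $s\ge2$ be an integer, $1\le R\le5/4$, $d\ge d_0(s)$, $L\le\sqrt d$, $\alpha\le1/100$ and $0<\delta\le\delta_0(s)$.*

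*(i) A randomized two-round algorithm that has uniform error at most $\delta$ with probability at least $2/3$, for each $f\in\mathcal F$, has cost at least*

$$c\Big(\frac{d\kappa}{1+L\delta^{1/s}}+\delta^{-1/s}\Big).$$

*(ii) A deterministic algorithm with any number of rounds that has uniform error at most $\delta$ on $\mathcal F$ has cost at least $c(d\kappa+\delta^{-1/s})$.*

*Proof.* Let $n$ be the cost. We prove the bounds for the summands separately.

**The term $\delta^{-1/s}$.** Fix $a$. Choose $M\asymp1/h$ smooth bumps $b_i$ with disjoint supports in $[-1,1]$, height $2\delta$, and derivatives of orders $0,\dots,s$ bounded by $1/8$. All profiles $t/4\pm b_i(t)$ satisfy (3).

If $n\le M/10$, a run on the profile $t/4$ misses the support of a uniformly chosen $b_i$ with probability at least $0.9$. The algorithm then gives the same output for both signs and fails for at least one. Its average failure probability is at least $0.45>1/3$. This argument applies to any number of rounds.

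**The term $d\kappa$ in (ii).** Answer every query with zero. In the tail case, suppose $n\le dve^{v^2/2}/19$, and apply Lemma 6 to the queries divided by $R$. In the bounded case, suppose $n<d$, and choose $a$ orthogonal to all queries.

In either case, both functions $\pm g_0(a^Tx)$ belong to $\mathcal F$ and agree with all answers. They differ by at least $2g_0(1)>2\delta$ in the uniform norm. Hence $n\ge cd\kappa$.

**The first term in (i).** Suppose $n\le c_3d\kappa/(1+Lh)$ with a small constant $c_3$. Fix the internal randomness of the algorithm, so that the first-round points $x_j$ are fixed. We exhibit a random input on which it fails too often.

*Step 1: the input.* Let $\Gamma\sim N(0,I_d)$ and $a=\Gamma/\|\Gamma\|$. Put $h'=(4(s+1)!\,\delta)^{1/s}$, and choose $\delta_0$ so that $h'\le1/1600$. Define

$$b(t)=\frac{(t-R+h')_+^{s+1}}{2(s+1)!\,h'},\qquad f_0(x)=g_0(\Gamma^Tx/\sqrt d),\qquad f_\pm(x)=f_0(x)\pm b(a^Tx).$$

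The derivatives of $b$ of orders $0,\dots,s$ are bounded by $1/2$ on $[-R,R]$, and $b(R)=2\delta$.

The event $\mathcal E=\{|\|\Gamma\|-\sqrt d|\le10\}$ has probability at least $0.98$, since $\mathbb E(\|\Gamma\|-\sqrt d)^2\le2$. On $\mathcal E$, Lemma 5 shows that $f_0,f_\pm\in\mathcal F$.

Set $\omega^2=800h'+v^{-2}<1$ in the tail case and $\omega=1$ in the bounded case. If a query $x$ has $b(a^Tx)\ne0$, then $\|a-x/R\|^2\le2h'$. On $\mathcal E$ this implies

$$\|\Gamma-\sqrt d\,x/R\|\le10+\sqrt{2h'd}\le\omega\sqrt d/10. \tag{10}$$

Write $\Gamma=\sqrt{1-\omega^2}\,\Gamma_1+\omega\Gamma_2$ with independent standard Gaussian vectors $\Gamma_1,\Gamma_2$. We show that, even given $\Gamma_1$, the algorithm is unlikely to find a point satisfying (10).

*Step 2: few sets of informative queries are likely.* In the tail case let $T=\{j:\Gamma^Tx_j>v\|x_j\|\}$. In the bounded case let $T$ contain all first-round indices. Then $f_0(x_j)=0$ for $j\notin T$.

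We claim that there is a family $\mathcal T(\Gamma_1)$ of at most $e^{d/10}$ index sets, each of size at most $d/2$, that contains $T$ with probability at least $0.97$. In the bounded case $n\le d/2$, so one set suffices.

In the tail case put $\pi_j=\mathbb P(j\in T\mid\Gamma_1)$, and let $\bar N$ denote the standard normal tail function. For $x_j\ne0$, put $Z=\Gamma^Tx_j/\|x_j\|$ and $Z_2=\Gamma_2^Tx_j/\|x_j\|$. Given $\Gamma_1$, the event $j\in T$ says that $Z_2$ exceeds a fixed threshold. On this event, therefore, $\pi_j\ge\bar N(Z_2)$ and

$$\log(1/\pi_j)\le C(1+Z_2^2).$$

Also $\mathbb E[Z_2^2\mid Z]\le1+\omega^2Z^2$ and $\mathbb E[Z^2\mathbf 1_{Z>v}]\le Cv^2\bar N(v)$. Consequently each of the three nonnegative variables

$$|T|,\qquad \sum_j\pi_j,\qquad \sum_{j\in T}\log(1/\pi_j)$$

has expectation at most

$$Cn\bar N(v)(1+\omega^2v^2)\le Cn\kappa^{-1}(1+Lh)\le Cc_3d.$$

For small $c_3$, Markov's inequality shows that all three are at most $d/20$ with probability at least $0.97$.

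If $\sum_j\pi_j\le d/20$, let $\mathcal T(\Gamma_1)$ consist of all sets $S$ with $|S|\le d/2$ and $\prod_{j\in S}\pi_j\ge e^{-d/20}$. Otherwise let it be empty. The claim follows from

$$|\mathcal T(\Gamma_1)|\,e^{-d/20}\le\sum_S\prod_{j\in S}\pi_j=\prod_j(1+\pi_j)\le e^{d/20}.$$

*Step 3: no such set locates the direction.* Fix $\Gamma_1$ and $S\in\mathcal T(\Gamma_1)$. Give the algorithm the first-round answers $f_0(x_j)$ for $j\in S$ and zero for $j\notin S$. If it is undefined on these answers, extend it arbitrarily within its budget.

All points queried in the two rounds are then functions of $\Pi\Gamma_2$, where $\Pi$ projects onto the span of $(x_j)_{j\in S}$. The remaining component $\Gamma_2-\Pi\Gamma_2$ is an independent standard Gaussian vector in dimension $k\ge d/2$.

For any one query, (10) requires this component to lie in a prescribed ball of radius $\sqrt d/10$. A centered ball has the largest Gaussian measure among its translates. So the probability is at most

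$$\mathbb P(\chi_k^2\le k/50)\le(e/50)^{k/2}\le e^{-d/2}.$$

The union over all queries and all $S\in\mathcal T(\Gamma_1)$ has probability at most $ne^{d/10-d/2}$. This is below $0.05$, because $n\le e^{C\sqrt d}$.

The choice $S=T$ reproduces the actual run on $f_0$. Thus, with probability at least $1-0.02-0.03-0.05=0.9$, the event $\mathcal E$ holds and that run makes no query with $b(a^Tx)\ne0$. The runs on $f_+$ and $f_-$ then coincide, although $\|f_+-f_-\|_\infty=4\delta$.

With an independent uniform sign, the input therefore lies in $\mathcal F$ and the algorithm fails with probability at least $0.45$. Averaging over the internal randomness contradicts the assumed guarantee. $\square$

**Remark 2.** Two is the least number of rounds that allows polynomial cost. With one round all queries are fixed, and Steps 1 and 3 with $\omega=1$ and $S=\emptyset$ force $n\ge ce^{d/2}$.

Theorem 2(i) does not extend to three rounds. By (7) and the start of the proof of Lemma 4, $O(\kappa)$ base points give a nonempty $J$ with probability $0.9$. One can then compute $\hat a$ in round two and sample along it in round three, at total cost $O(\kappa+d+\delta^{-1/s})$. By Theorem 2(ii), this saving needs randomization as well as the extra round.

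**Remark 3.** If $\bar\epsilon\le1/L$, then $\kappa$ has the same order as for $\bar\epsilon=0$. A fixed positive margin lowers the exponent of $1/\beta$ from $1$ to $(1+\bar\epsilon)^{-2}$. Table 1 compares the bounds for a negligible margin.

| Method | Guarantee | $\alpha\asymp1$ | $\alpha\asymp1/d$ | $\alpha=d^{-M}$, $M>1$ |
|---|---|---|---|---|
| Tyagi–Cevher [3] | randomized | $O(d)$ | $O(d^4)$ | $O(d^{4M})$ |
| Tyagi–Cevher [4] | randomized | $O(d)$ | $O(d^2)$ | $O(d^{2M})$ |
| Fornasier et al. [5] | randomized | $O(d)$ | $O(d^2)$ | $O(d^{M+1})$ |
| Theorems 1(ii), 2(ii) | deterministic | $\Theta(d)$ | $\Theta(d)$ | $O(d^M\log\log d/\log d)$ and $\Omega(d^M/\log d)$ |
| Theorems 1(i), 2(i) | randomized | $\Theta(d)$ | $\Theta(d)$ | $\Theta(d^M/\log^2d)$ |

**Table 1.** Two-round sampling costs for $s=2$, $\bar\epsilon\le1/L$, $\alpha\le1/100$, fixed small $\delta$ and fixed $M$.

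## 4. CONCLUSIONS

In the parameter range of Theorem 2, the randomized two-round complexity of learning a ridge function is now known up to constants, jointly in $d$, $\alpha$, $\delta$ and the radius. It is attained with three evaluations per base point and elementary linear algebra.

For deterministic algorithms, a factor $\log(1+L)$ remains between our bounds. It is a constant when $\alpha\gtrsim d^{1-s}$ and is $O(\log\log d)$ for polynomially small $\alpha$. We have not determined the sharp order for $L>\sqrt d$. Since the class grows as $\alpha$ decreases, Theorem 2 already gives a lower bound of $e^{c\sqrt d}$ there, for both two-round and deterministic algorithms.
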